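\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,algorithm,algorithmic,enumerate}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\win}{w^{\rm in}}
\newcommand{\wout}{w^{\rm out}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf Leverage Determines the Round Complexity of Non-Convex Optimization with Linearly Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider $N$ agents that minimize a sum of private, $L$-smooth, non-convex costs subject to shared linear equations. Let $\Delta$ be the initial gap and $T=L\Delta/\epsilon$. Order $T$ communication rounds have been regarded as necessary for reaching an $\epsilon$-KKT solution. We show that the number of rounds is governed by the largest statistical leverage $\nu$ of one agent's block of the constraint matrix. On a network of diameter $D$, local convexification and randomized rounding need only $O(D(\sqrt\nu\,T+\sqrt T))$ rounds. Conversely, for \emph{every} constraint matrix with $0<\nu\le1/2$, and variables of sufficiently high dimension, \emph{every} randomized protocol needs $\Omega(\sqrt\nu\,T+\sqrt T)$ rounds. This holds even with unlimited local computation and messages of any polynomial length. For resource allocation on a star network the optimal number of rounds is therefore $\Theta(T/\sqrt N+\sqrt T)$. We also prove that methods built from gradient and convex proximal steps need $\Omega(T)$ rounds on that problem, so they are suboptimal by a factor of up to $\sqrt N$.
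\end{abstract}

\section{Introduction}
In resource allocation and in learning from distributed features, the agents have separate variables and private costs. They interact only through a system of linear equations. This gives the problem
\begin{equation*}
{\sf (P)}\qquad \min_{X_i\in\R^{n_i\times K},\ i\in[N]}\ f(X)=\sum_{i=1}^N f_i(X_i)\quad\text{s.t.}\quad \sum_{i=1}^N B_iX_i=q,
\end{equation*}
where $B_i\in\R^{M\times n_i}$, $q\in\R^{M\times K}$, and each $f_i$ is smooth but need not be convex. The case $K=1$ is the usual vector form. A larger $K$ amounts to the constraint matrices $B_i\otimes I_K$, as with $K$ commodities or a neural network layer of width $K$.

Zhang, Ge, Chang and Luo \cite{PDC} proposed the proximal dual consensus (PDC) method for {\sf (P)}, which reaches an $\epsilon$-KKT solution in $O(1/\epsilon)$ rounds. They observed that this order is optimal in the worst case, because {\sf (P)} contains the consensus problem. They left two questions open: how the graph and the data matrix $B=[B_1,\dots,B_N]$ affect convergence, and what an optimal scheme for {\sf (P)} looks like. This paper studies these questions with $B$ held fixed. It turns out that many constraint matrices allow far fewer rounds than consensus does.

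\subsection{Related Works}
Let $T=L\Delta/\epsilon$, where $\epsilon$ bounds the squared residual. Carmon et al.\ \cite{CDHS} proved that unconstrained problems need $\Omega(T)$ gradient evaluations. Sun and Hong \cite{SH} derived a corresponding lower bound on rounds for consensus problems, and matched it up to logarithms. For strongly convex problems with coupled constraints, Yarmoshik et al.\ \cite{Y1,Y2} gave algorithms that are optimal in the worst case over matrices with given condition numbers. Convex feature-partitioned learning is treated in \cite{CLZ}.

These distributed lower bounds restrict the vectors that an agent may form. Arjevani and Shamir \cite{AS} noted that non-convex local computations can escape such restrictions, and asked for multi-round lower bounds without them. Unrestricted lower bounds such as \cite{AK} count bits rather than rounds.

A separate literature uses the Shapley--Folkman theorem to show that separable problems with many agents have a small relative duality gap \cite{AE,UB}. Independent rounding proves statements of this kind \cite{Cassels}, and it has been used for smooth non-convex problems in \cite{Bonnans,DX}. Those results approximate the optimal \emph{value} up to an error that depends on the size of the problem. We apply the same rounding idea to proximal subproblems, where the proximal term absorbs the rounding error. This yields KKT solutions of arbitrary accuracy for a fixed number of agents.

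We also use accelerated solution of proximal subproblems \cite{CDHS2}, recursive regularization \cite{AZ}, the pointer chasing argument of Nisan and Wigderson \cite{NW}, and a two-party simulation of networks in the manner of \cite{DS}.

\subsection{Contributions}
The \emph{leverage} of the constraint matrix is
\begin{equation}\label{eq:nu}
\nu=\max_{i\in[N]}\big\|B_i^\top(BB^\top)^{\dagger}B_i\big\|_2\in[0,1].
\end{equation}
It is small when the other agents can cheaply compensate for any move of a single agent. It depends only on the row space of $B$. Our results are as follows.
\begin{itemize}
\item We propose the \emph{proximal convexify-and-round} (PCR) method. On any graph of diameter $D$ it uses $O(D(\sqrt\nu\,T+\sqrt T))$ rounds, with messages of the same size as those of PDC (Theorem \ref{thm:up}).
\item For every $B$ with $0<\nu\le1/2$, we prove that $\Omega(\sqrt\nu\,T+\sqrt T)$ rounds are necessary, with no restriction on what the agents compute (Theorem \ref{thm:low}). For resource allocation on paths, cycles and planar square grids, the factor $D$ is necessary too.
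\item We prove that the usual class of methods, which includes PDC, needs $\Omega(T)$ rounds for resource allocation, where $\nu=1/N$ (Theorem \ref{thm:span}). A lower bound for that class can therefore exceed the true complexity by a polynomial factor.
\end{itemize}
To our knowledge, neither the speedup nor the matching lower bound was known. The speedup is paid for by local computation, since each agent evaluates a convex envelope. This is cheap for coordinate-wise regularizers, but it can take exponential time for a general high-dimensional $f_i$.

{\bf Synopsis:} Section \ref{sec:ex} computes the leverage in two applications. Section \ref{sec:alg} develops the algorithm and states the results. Sections \ref{sec:up} and \ref{sec:low} prove the upper and lower bounds, and Section \ref{sec:con} concludes. Auxiliary proofs are in the appendices.

{\bf Notation:} $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_2$ is the spectral norm. We write $n=\sum_i n_i$, $Q=B^\top(BB^\top)^\dagger B$ and $P=I-Q$. Thus $P$ projects onto $\ker B$, and $\nu=\max_i\|Q_{ii}\|_2$. A subscript $i$ selects the rows of agent $i$. The feasible set is $\Xc$. The letters $c,C$ and all hidden constants are universal.

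\section{Application Examples}\label{sec:ex}
For consensus, $Q=I-\mathbf 1\mathbf 1^\top/N$ and $\nu=1-1/N$, so our upper bound is consistent with \cite{SH}. The next two problems behave differently.

{\bf Example 1 (Resource allocation).} Take $n_i=M=1$ and $B_i=1$. The constraint $\sum_iX_i=q$ divides $K$ commodities among the agents. Here $Q=\mathbf 1\mathbf 1^\top/N$, so $\nu=1/N$. Note that $T$ does not change if $\Delta$ and $\epsilon$ are both measured per agent.

{\bf Example 2 (Vertical empirical risk minimization).} Let $A\in\R^{M\times p}$ hold $M$ samples, and let its feature columns $A_1,\dots,A_p$ be divided among the agents. The regression problem of \cite{PDC} has the form
\[
\min_{w,w_0}\ \Psi(w_0)+\sum_{j=1}^p R(w_j)\quad\text{s.t.}\quad Aw-w_0=0,
\]
with a convex loss $\Psi$ and a non-convex scalar regularizer $R$. By Theorem \ref{thm:up}(b), the relevant quantity is the largest ridge leverage score of a single feature,
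\[
\nu'=\max_j A_j^\top(I+AA^\top)^{-1}A_j .
\]
These scores sum to less than $M$. If $A$ is standard Gaussian and $p\ge4M$, then with high probability $AA^\top\succeq (p/16)I$ and $\max_j\|A_j\|^2=O(M+\log p)$. Hence $\nu'=O((M+\log p)/p)$, and the gain grows with the number of features per sample. All the envelopes needed here are one-dimensional.

\section{Proposed PCR Algorithm}\label{sec:alg}
\subsection{Network Model and Assumptions}
\begin{Assumption}\label{as:1}
The $N\ge2$ agents form a connected undirected graph of diameter $D$. The graph, $B$, $q$, a point $X^0\in\Xc$ and the numbers $L,\Delta,\epsilon$ are known to all agents. Only agent $i$ knows $f_i$.
\end{Assumption}
\begin{Assumption}\label{as:2}
Each $\nabla f_i$ is $L$-Lipschitz, and $\sum_i\big(f_i(X_i^0)-\inf f_i\big)\le\Delta$. Moreover, $T=L\Delta/\epsilon\ge1$.
\end{Assumption}
\begin{Definition}\label{def:kkt}
A point $X$ is an $\epsilon$-KKT solution if $\|P\nabla f(X)\|^2\le\epsilon$ and $L^2\,\mathrm{dist}^2(X,\Xc)\le\epsilon$.
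\end{Definition}
Since $\|P\nabla f\|=\min_Y\|\nabla f+B^\top Y\|$, the first condition is the one in \cite{PDC}. The second follows from the condition $\|BX-q\|^2\le\epsilon$ of \cite{PDC} when the constraint is scaled so that the non-zero singular values of $B$ are at least $L$. Our algorithm is exactly feasible, so it meets both definitions at any scaling.

A \emph{$b$-bit protocol} runs for a fixed number of rounds. In each round, every agent sends a $b$-bit string to each neighbor. At the end, agent $i$ outputs $X_i$. Its messages and its output may be arbitrary functions of $f_i$, of a shared random string, and of the messages it has received. Some limit on message length is needed, because otherwise an agent could send its whole function.

\subsection{Algorithm Development}
The agents communicate in order to apply $P$. We have
\[
(PY)_i=Y_i-B_i^\top(BB^\top)^\dagger\sum_jB_jY_j .
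\]
The sum can be collected and broadcast on a breadth-first tree in $2D$ rounds, using $M\times K$ matrices as messages. For this, agent $i$ needs only $B_i$ and the $M\times M$ matrix $BB^\top$.

For $Z\in\Xc$, a function $g$ and $\lambda>0$, define
\begin{equation}\label{eq:gap}
\gap_\lambda(g,Z)=g(Z)-\min_{X\in\Xc}\big\{g(X)+\lambda\|X-Z\|^2\big\}.
\end{equation}
This is the decrease achieved by a \emph{globally} optimal proximal step. PDC makes its proximal term large enough to convexify the subproblem, which in general requires $\lambda$ of order $L$. We take $\lambda$ of order $\nu L$. The subproblem is then non-convex, but half of \eqref{eq:gap} can still be attained in expectation. To do so, we replace each local function by its convex envelope, solve the resulting convex problem, and round.

\begin{Lemma}\label{lem:env}
Let $F$ have an $L'$-Lipschitz gradient, and let $F(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then its convex envelope $\check F$ has an $L'$-Lipschitz gradient. For each $x$ there is a finitely supported random point $\xi$ with
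\begin{equation}\label{eq:rep}
\E\xi=x,\qquad \E F(\xi)=\check F(x),\qquad \nabla F(\xi)=\nabla\check F(x)\ \text{ almost surely}.
\end{equation}
\end{Lemma}
{\bf Proof:} The existence of $\xi$ with the first two properties is classical \cite[Ch.~X, Sec.~1.5]{HUL}. Let $U$ be a subgradient of $\check F$ at $x$. The function $F(\cdot)-\check F(x)-\la U,\cdot-x\ra$ is non-negative and has mean zero at $\xi$. So it is minimized at every atom of $\xi$, and $\nabla F(\xi)=U$. Therefore
\[
\check F(x+h)\le\E F(\xi+h)\le\check F(x)+\la U,h\ra+\tfrac{L'}2\|h\|^2 .
\]
A convex function with this upper bound is differentiable and has an $L'$-Lipschitz gradient. \done

The envelope of a separable sum is the sum of the envelopes, so it can be handled locally. Algorithm \ref{alg} gives the method for $\nu\le1/8$ and $T\ge8$. Its first level makes \eqref{eq:gap} small, and the later levels turn a small gap into a small gradient. If $\nu>1/8$ or $T<8$, then PCR means projected gradient descent with step $1/L$, stopped at a uniformly random index in $\{0,\dots,\lceil 8T\rceil-1\}$.

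\begin{algorithm}[t]
\caption{PCR method for solving {\sf (P)}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Given} $\lambda_k=4^k\cdot8L\max\{\nu,1/T\}$, let $\bar k$ be the last index with $\lambda_{\bar k}\le L$. Set $J_0=\lceil2048\lambda_0\Delta/\epsilon\rceil$, $J_k=32$ for $k\ge1$, $g^0=f$ and $Z^{-1}=X^0$.
\FOR{$k=0,\dots,\bar k$}
\STATE Draw a common index $j$ uniformly from $\{0,\dots,J_k-1\}$.
\STATE Starting at $Z^{k-1}$, repeat $Z\leftarrow\mathrm{Step}(g^k,Z,\lambda_k)$ $j$ times. Call the result $Z^k$.
\STATE Set $g^{k+1}=g^k+2\lambda_k\|\cdot-Z^k\|^2$.
\ENDFOR
\STATE {\bf Output} $Z^{\bar k}$.
\end{algorithmic}
\smallskip
{\bf Procedure} $\mathrm{Step}(g,Z,\lambda)$
\begin{algorithmic}[1]
\STATE Set $F=g+\frac\lambda2\|\cdot-Z\|^2$, \ $G=\check F+\frac\lambda2\|\cdot-Z\|^2$ and $X=Y=Z$.
\STATE Repeat $\lceil2\sqrt{5L/\lambda}\rceil$ times: \ $X'\leftarrow Y-P\frac{\nabla G(Y)}{5L}$, \ $Y\leftarrow X'+\frac{\sqrt{5L}-\sqrt\lambda}{\sqrt{5L}+\sqrt\lambda}(X'-X)$, \ $X\leftarrow X'$.
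\STATE Each agent independently draws $\Xi_i$ satisfying \eqref{eq:rep} for $F_i$ at $X_i$.
\STATE {\bf Return} $Z^+=X+P(\Xi-X)$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis and Optimality}
\begin{Theorem}\label{thm:up}
Under Assumptions \ref{as:1} and \ref{as:2}, the following hold.
\begin{enumerate}[(a)]
\item PCR uses $O\big(D(\sqrt\nu\,T+\sqrt T)\big)$ rounds and returns $X\in\Xc$ with $\E\|P\nabla f(X)\|^2\le\epsilon/4$.
\item Suppose each $f_i$ is a sum of functions of disjoint groups of rows of $X_i$. Then $\nu$ may be replaced by the maximum $\nu'$ of $\|Q_{\gamma\gamma}\|_2$ over the groups $\gamma$ whose function is non-convex.
\item With the same order of rounds, PCR can be run as a $b$-bit protocol with $b=O\big(nK(\sqrt T+\log(nK))\big)$. It then returns an $\epsilon$-KKT solution with probability at least $2/3$.
\end{enumerate}
\end{Theorem}
{\bf Proof:} See Section \ref{sec:up}, and Appendix \ref{app:bits} for part (c). \done

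In the lower bounds, $q=0$ and $X^0=0$.

\begin{Theorem}\label{thm:low}
Fix any connected graph and any $B$ with $0<\nu\le1/2$. Let $T\ge C$, $b\ge1$ and $K\ge CT^2\log(TNb)$. Consider a $b$-bit protocol that returns an $\epsilon$-KKT solution with probability at least $2/3$ for all costs satisfying Assumption \ref{as:2}.
\begin{enumerate}[(a)]
\item The protocol uses at least $c(\sqrt\nu\,T+\sqrt T)$ rounds.
\item For resource allocation it uses at least $c\,r\,(T/\sqrt N+\sqrt T)$ rounds, where $r$ is the graph distance between any two disjoint sets of $\lceil N/4\rceil$ agents.
\end{enumerate}
Both bounds hold even if at most one $f_i$ is non-convex.
\end{Theorem}
{\bf Proof:} See Section \ref{sec:low}. \done

Theorem \ref{thm:low} allows $b$ to be exponential in $K$. For all large $K$, it therefore covers the protocol of Theorem \ref{thm:up}(c).

\begin{Corollary}
Let $T$, $K$ and $b$ be as in Theorem \ref{thm:low}, with $b$ at least the value in Theorem \ref{thm:up}(c). On a star or complete graph, the optimal number of rounds is $\Theta(\sqrt\nu\,T+\sqrt T)$ for every $B$ with $0<\nu\le1/2$. For resource allocation on a path, a cycle or a planar square grid, it is $\Theta\big(D(T/\sqrt N+\sqrt T)\big)$.
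\end{Corollary}
Some upper limit on $\nu$ is needed: the matrix $B=I$ has $\nu=1$ and requires no communication.

Finally, we compare PCR with standard methods. In a \emph{zero-respecting} method, each agent keeps a set of active columns, which is initially empty. Between rounds it may evaluate $\nabla f_i$ at any number of points supported on its active columns, and activate the non-zero columns of the result. In a round it acquires the active columns of its neighbors. Its output is supported on its active columns. This class contains PDC and its inexact variant started at zero, since their strongly convex subproblems can be solved by gradient steps.

\begin{Theorem}\label{thm:span}
Consider resource allocation with $N$ even and $K\ge T\ge C$. There are costs satisfying Assumption \ref{as:2} on which every zero-respecting method needs at least $cT$ rounds to output an $\epsilon$-KKT solution, even on the complete graph.
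\end{Theorem}
{\bf Proof:} See Appendix \ref{app:span}. \done

\section{Proof of Theorem \ref{thm:up}}\label{sec:up}
\subsection{Descent of One Step}
\begin{Lemma}\label{lem:step}
Let $g$ be separable across the agents, bounded below and $3L$-smooth. Let $Z\in\Xc$, $\lambda>0$ and $8\nu L\le\lambda\le L$. Then $Z^+=\mathrm{Step}(g,Z,\lambda)$ is feasible, and
\begin{equation}\label{eq:desc}
\E g(Z^+)\le g(Z)-\tfrac12\gap_\lambda(g,Z).
\end{equation}
\end{Lemma}
{\bf Proof:} All updates are made along $\ker B$, so feasibility is preserved. The function $F$ is $4L$-smooth. By Lemma \ref{lem:env}, $G$ is $5L$-smooth and $\lambda$-strongly convex. Let $G^*=\min_\Xc G$. Since $G\le g+\lambda\|\cdot-Z\|^2$, we have $G(Z)\le g(Z)$ and $G^*\le g(Z)-\gap_\lambda(g,Z)$.

The inner loop is Nesterov's method on $\Xc$. After $j$ iterations its error is at most $2(1-\sqrt{\lambda/(5L)})^j$ times the initial error \cite[Theorem 2.2.3]{Nes}. For our choice of $j$, this factor is at most $2e^{-2}<1/3$. Hence
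\begin{equation}\label{eq:inner}
G(X)\le\tfrac12\big(G(Z)+G^*\big)\le g(Z)-\tfrac12\gap_\lambda(g,Z).
\end{equation}

Put $\zeta=\Xi-X$ and $V=\E\|\zeta\|^2$. The blocks $\zeta_i$ are independent and centered, so
\begin{equation}\label{eq:var}
\E\|Q\zeta\|^2=\sum_i\E\la\zeta_i,Q_{ii}\zeta_i\ra\le\nu V .
\end{equation}
We have $Z^+=\Xi-Q\zeta$. By \eqref{eq:rep}, the gradient $\nabla F(\Xi)$ is deterministic, so $\E\la\nabla F(\Xi),Q\zeta\ra=0$. Smoothness of $F$ then gives
\[
\E F(Z^+)\le\E F(\Xi)+2L\,\E\|Q\zeta\|^2\le\check F(X)+2L\nu V .
\]
On the other hand, $\E\|Z^+-Z\|^2\ge\E\|P\zeta\|^2\ge(1-\nu)V\ge V/2$. Subtracting the proximal term,
\begin{equation}\label{eq:round}
\E g(Z^+)\le\check F(X)+(2L\nu-\lambda/4)V\le G(X).
\end{equation}
Combining \eqref{eq:inner} and \eqref{eq:round} proves the lemma. \done

\subsection{Proof of Theorem \ref{thm:up}(a) and (b)}
If $\nu>1/8$ or $T<8$, then $T=O(\sqrt\nu\,T+\sqrt T)$. Each projected gradient step decreases $f$ by at least $\|P\nabla f\|^2/(2L)$, and the claim follows by summation.

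Now consider Algorithm \ref{alg}. For $k\le\bar k$, the smoothness constant of $g^k$ is at most $L+4\sum_{j<k}\lambda_j\le3L$, so Lemma \ref{lem:step} applies. Put $\delta_k=\gap_{\lambda_k}(g^k,Z^k)$. Summing \eqref{eq:desc} over $J_k$ steps gives
\begin{equation}\label{eq:sum}
\E\delta_k\le\frac2{J_k}\,\E\Big[g^k(Z^{k-1})-\inf_\Xc g^k\Big].
\end{equation}
By the definition of $\delta_k$, every $X\in\Xc$ satisfies
\begin{equation}\label{eq:growth}
g^{k+1}(X)\ge g^k(Z^k)-\delta_k+\lambda_k\|X-Z^k\|^2 .
\end{equation}
Also $g^{k+1}(Z^k)=g^k(Z^k)$, so $g^{k+1}(Z^k)-\inf_\Xc g^{k+1}\le\delta_k$. Thus \eqref{eq:sum} yields $\E\delta_0\le2\Delta/J_0$ and $\E\delta_{k+1}\le\E\delta_k/16$. Consequently,
\begin{equation}\label{eq:dk}
\lambda_k\,\E\delta_k\le4^{-k}\epsilon/1024 .
\end{equation}

Write $\hat Z=Z^{\bar k}$. By \eqref{eq:desc}, $\E g^k(Z^k)$ is non-increasing in $k$. For $k<\bar k$ we therefore have
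\[
\E g^{k+1}(\hat Z)\le\E g^{\bar k}(\hat Z)\le\E g^k(Z^k).
\]
With \eqref{eq:growth}, this gives $\lambda_k\E\|\hat Z-Z^k\|^2\le\E\delta_k$.

The function $g^{\bar k+1}$ is $7L$-smooth, and $\hat Z$ minimizes it on $\Xc$ up to $\delta_{\bar k}$. Since $\lambda_{\bar k}>L/4$,
\[
\|P\nabla g^{\bar k+1}(\hat Z)\|^2\le14L\delta_{\bar k}\le56\lambda_{\bar k}\delta_{\bar k}.
\]
Finally, $\nabla f(\hat Z)=\nabla g^{\bar k+1}(\hat Z)-\sum_{k<\bar k}4\lambda_k(\hat Z-Z^k)$. Minkowski's inequality and \eqref{eq:dk} give
\[
\big(\E\|P\nabla f(\hat Z)\|^2\big)^{1/2}\le\sqrt{56\lambda_{\bar k}\E\delta_{\bar k}}+4\sum_{k<\bar k}\sqrt{\lambda_k\E\delta_k}\le(8+8)\frac{\sqrt\epsilon}{32}=\frac{\sqrt\epsilon}2 .
\]
The number of applications of $P$ is
\[
O\Big(\sum_kJ_k\sqrt{L/\lambda_k}\Big)=O\big(J_0\sqrt{L/\lambda_0}\big)=O(\sqrt\nu\,T+\sqrt T),
\]
and each takes $2D$ rounds. This proves (a).

For (b), round each group independently, and leave the convex groups unrounded. The added quadratic terms preserve both the splitting and convexity. Then \eqref{eq:var} holds with $\nu'$, and the leverage is used nowhere else. \done

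\section{Proof of Theorem \ref{thm:low}}\label{sec:low}
We encode a path in a tree into the KKT solutions of {\sf (P)}. The instance has about $\nu T$ stages. In each stage, convex costs pass the path back and forth between two groups of agents about $\nu^{-1/2}$ times. A single non-convex agent, the one with the largest leverage, reads the end of a stage and starts the next. Throughout, $\omega=10^{-4}$.

\subsection{Two Auxiliary Lemmas}
The first lemma extracts what we need from $B$.

\begin{Definition}
A \emph{layout} consists of an odd integer $m\ge1$, a number $\sigma>0$, disjoint sets of agents $\Ic$ and $\Jc$, a set of \emph{readers} $\Rc\subseteq\Jc$, a unit vector $y\in\mathrm{range}(Q)$, and vectors $h,t\in\ker B$ of norm at most $3$. We require $h_i=0$ for $i\notin\Ic\cup\Jc$. With $\beta=\sigma\sum_{i\in\Rc}\la y_i,t_i\ra$, we also require
\begin{gather}
|\beta|\ge\tfrac12,\qquad \sigma\sum_{i\in\Rc}|\la y_i,t_i\ra|\le(1+10\omega)|\beta|,\label{eq:L1}\\
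\sum_{i\notin\Ic\cup\Rc}|\la y_i,\sigma t_i\ra|+\mathbf 1_{m>1}\sum_{i\in\Ic}|\la y_i,\sigma t_i-h_i\ra|\le\omega .\label{eq:L2}
\end{gather}
Put $\Lambda=\max\{\sigma,m\}$. The layout is \emph{chainable} if it has a single reader $o$, and $\sigma\|y_o\|\le1$.
\end{Definition}

\begin{Lemma}\label{lem:layout}
(a) If $0<\nu\le1/2$, there is a chainable layout with $\Lambda=\nu^{-1/2}$ and $m+1\ge\omega\nu^{-1/2}$.

(b) If $0<\nu\le\omega^2$, then for each odd $m$ there is a layout with $\Lambda=m$.

For resource allocation, $\Ic$ and $\Jc$ can in both cases be any disjoint sets of $\lceil N/4\rceil$ agents.
\end{Lemma}
{\bf Proof:} See Appendix \ref{app:layout}. \done

Next, take a complete $\tau$-ary tree with levels $0,\dots,H$. Each internal node $u$ points to one of its children, denoted $u^+$. The \emph{true path} starts at the root $v_0$ and has $v_{l+1}=v_l^+$. Player $\Ic$ holds the pointers at even levels, and player $\Jc$ holds those at odd levels. In an \emph{exchange}, the players simultaneously send each other $b'$ bits.

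\begin{Lemma}\label{lem:pointer}
Let the pointers be independent and uniform. For a deterministic protocol with $H-1$ exchanges, any function of the transcript identifies which child of $v_{H-1}$ is $v_H$ with probability at most $1/\tau+H\sqrt{Hb'/\tau}$.
\end{Lemma}
{\bf Proof:} This is a version of the argument in \cite{NW}. It is proved in Appendix \ref{app:pointer}. \done

Call a node \emph{$\Ic$-consistent} if the path from the root to it follows the pointers at all levels held by $\Ic$. Define \emph{$\Jc$-consistent} in the same way. Each player knows its own consistent nodes. A node is consistent for both players exactly when it lies on the true path.

\subsection{The Hard Instance}
Fix a layout and a number $S$ of stages, with $S=1$ unless the layout is chainable. Set $H=S(m+1)-1$ and $\eta=\omega/(9\Lambda)$. Assign to the nodes public unit vectors $a_u\in\R^d$ with $|\la a_u,a_{u'}\ra|\le\eta$ for $u\ne u'$. Random sign vectors and Hoeffding's inequality show that $d=O(\Lambda^2H\log\tau)$ suffices.

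Divide the first $(H+1)d$ columns of $X$ into \emph{slices} of width $d$, one for each level. The remaining columns are unused. Stage $s$ consists of the levels $(s-1)(m+1)+j$ for $j=0,\dots,m$. Within a stage we denote the slices by $X^0,\dots,X^m$, and put
\[
(h^j,\sigma_j)=\begin{cases}(t,\sigma),&j\in\{0,m\},\\ (h/\sqrt m,\sqrt m),&0<j<m.\end{cases}
\]

{\bf Convex terms.} For $j=1,\dots,m$, \emph{link} $j$ belongs to the group $\Ic$ if $j$ is odd, and to $\Jc$ if $j$ is even. Each agent $i$ of that group has a term equal to half the squared distance from $(X_i^{j-1},X_i^j)$ to
\begin{equation}\label{eq:link}
\mathrm{conv}\Big(\{0\}\cup\big\{(h_i^{j-1}a_u^\top,\ h_i^ja_{u^+}^\top)\big\}_u\Big).
\end{equation}
Here $u$ ranges over the nodes at the level of slice $j-1$ that are consistent for the group. The group holds the pointers of that level.

If a block $X_i^j$ occurs in no link term, agent $i$ has a \emph{holding term}. It equals half the squared distance from $X_i^j$ to $\mathrm{conv}(\{0\}\cup\{h_i^ja_u^\top\}_u)$, where $u$ ranges over the whole level of slice $j$.

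Every block now occurs in exactly one convex term. Let $\bar X$ be obtained by projecting onto all these convex sets, and let $\Ec_s$ be the squared norm of $X-\bar X$ on stage $s$.

{\bf Gates.} The input and output of stage $s$ are the vectors
\[
\win_s=\frac\sigma\beta\sum_{i\in\Rc}(X_i^0)^\top y_i,\qquad \wout_s=\frac\sigma\beta\sum_{i\in\Rc}(X_i^m)^\top y_i .
\]
The readers have holding terms in slices $0$ and $m$. So \eqref{eq:L1} gives
\begin{equation}\label{eq:wnorm}
\|\win_s\|,\ \|\wout_s\|\le1+10\omega+2\Lambda\sqrt{\Ec_s}.
\end{equation}
Fix a smooth non-increasing function $\psi$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Define
\[
\Gamma_s(w,w')=-\sum_u\psi(\|w-a_u\|^2)\exp(-\|w'-a_{u^+}\|^2),
\]
where $u$ ranges over the $\Jc$-consistent nodes at the last level of stage $s$. The vectors $a_u$ are more than $1$ apart, so the summands have disjoint supports. Thus $-1\le\Gamma_s\le0$, and the first two derivatives of $\Gamma_s$ are bounded in operator norm by a universal constant $C_1$.

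{\bf Objective.} Let $\theta=c_1/\Lambda^2$, where $c_1>0$ is a sufficiently small universal constant. Set
\begin{equation}\label{eq:hard}
f(X)=\frac12\sum_{s=1}^S\Ec_s-\theta\la\win_1,a_{v_0}\ra+\theta\sum_{s=1}^{S-1}\Gamma_s(\wout_s,\win_{s+1}).
\end{equation}
The linear term splits among the readers. Gates occur only when there is a single reader, and they belong to that agent. So $f$ is separable, and at most one $f_i$ is non-convex. The costs in each group depend only on that group's pointers. The costs of all other agents are public.

The convex terms are $1$-smooth and act on disjoint variables. The gates also act on disjoint variables, through linear maps of norm $\sigma\|y_o\|/|\beta|\le2$. Hence each $f_i$ is $2$-smooth once $4C_1c_1\le1$.

Moreover, $f_i(0)=0$ for all $i$. The linear term and the readers' holding terms in the first slice add up to at least $-\theta(1+10\omega)-2\theta^2\sigma^2\ge-2\theta$. Therefore
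\begin{equation}\label{eq:hardgap}
\sum_i\big(f_i(0)-\inf f_i\big)\le2\theta S .
\end{equation}

\subsection{Every KKT Solution Reveals the True Path}
Within a stage we drop the index $s$, and write $a^j$ for the vector of the true node at the level of slice $j$.

\begin{Lemma}\label{lem:wire}
Let $X\in\Xc$, and suppose a stage has $\Lambda\sqrt\Ec\le\omega$. Then:
\begin{enumerate}[(a)]
\item $|\la\win,a^0\ra-\la\wout,a^m\ra|\le10\omega$;
\item $|\la\wout,a_u\ra|\le10\omega$ for every node $u$ at the last level of the stage that is not $\Ic$-consistent.
\end{enumerate}
\end{Lemma}
{\bf Proof:} Feasibility gives $y^\top X^j=0$ for every $j$. Hence
\begin{equation}\label{eq:alt}
\sum_{j=0}^m(-1)^j\sigma_j\sum_iy_i^\top X_i^ja^j=0 .
\end{equation}
Since $m$ is odd, the readers in slices $0$ and $m$ contribute $\beta(\la\win,a^0\ra-\la\wout,a^m\ra)$. In all the other terms, replace $X$ by $\bar X$. By the Cauchy--Schwarz inequality, this changes the sum by at most $(\sum_j\sigma_j^2)^{1/2}\sqrt\Ec\le\sqrt3\,\Lambda\sqrt\Ec\le2\omega$.

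Put $\alpha_i^j=\sigma_j\la y_i,h_i^j\ra$. Consider agent $i$ in link $j$. Write $(\bar X_i^{j-1},\bar X_i^j)$ as a convex combination of the points in \eqref{eq:link}, and let $p\in[0,1]$ be the weight of the true node. Distinct nodes $u$ have distinct children $u^+$. So, for both $l=j-1$ and $l=j$,
\[
|\sigma_l\,y_i^\top\bar X_i^la^l-p\,\alpha_i^l|\le\eta|\alpha_i^l| .
\]
The two slices have opposite signs in \eqref{eq:alt}. Their joint contribution therefore has magnitude at most
\[
|\alpha_i^{j-1}-\alpha_i^j|+\eta\big(|\alpha_i^{j-1}|+|\alpha_i^j|\big).
\]
The difference $\alpha_i^{j-1}-\alpha_i^j$ vanishes unless $m>1$ and $j\in\{1,m\}$. In that case it equals $\pm\la y_i,\sigma t_i-h_i\ra$.

A non-reader with a holding term contributes at most $|\alpha_i^j|$, which is zero for $0<j<m$. By \eqref{eq:L2}, the differences and the holding terms total at most $2\omega$. The terms with a factor $\eta$ total at most $\eta(6\sigma+3m)\le\omega$. So the readers' contribution has magnitude at most $5\omega$, and (a) follows from $|\beta|\ge1/2$.

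For (b), use $\sigma y^\top X^ma_u=0$. The readers contribute $\beta\la\wout,a_u\ra$. Link $m$ belongs to $\Ic$ and involves only $\Ic$-consistent nodes. After replacing $X$ by $\bar X$, the agents of $\Ic$ therefore contribute at most $3\sigma\eta\le\omega$. The remaining agents contribute at most $\omega$ by \eqref{eq:L2}, and the replacement costs at most $\sigma\sqrt\Ec\le\omega$. \done

\begin{Lemma}\label{lem:decode}
Let $c_2=10^{-7}$. If $X\in\Xc$ and $\|P\nabla f(X)\|\le c_2\theta$, then $\|\wout-a^m\|\le1/4$ in every stage.
\end{Lemma}
{\bf Proof:} We use induction on the stage $s$. Let $W$ equal $X^j-h^j(a^j)^\top$ on slice $j$ of stage $s$, and zero on all other columns. Then $BW=0$.

The point with slices $h^j(a^j)^\top$ lies in all the convex sets of the stage. Its input is $a^0$, its output is $a^m$, and its norm is at most $\sqrt{27}$. The norm of $\bar X$ on the stage is also at most $\sqrt{27}$. Hence $\|W\|\le\sqrt\Ec+11$. The projection inequality for convex sets gives $\la X-\bar X,W\ra\ge\Ec$. Differentiating \eqref{eq:hard} along $W$, we obtain
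\begin{equation}\label{eq:test}
\Ec+\theta(I_{\rm in}+I_{\rm out})\le\la\nabla f(X),W\ra\le c_2\theta(\sqrt\Ec+11).
\end{equation}
The two remaining terms are as follows.
\begin{itemize}
\item If $s=1$, then $I_{\rm in}=1-\la\win,a^0\ra$. If $s>1$, the induction hypothesis shows that only the true node is active in $\Gamma_{s-1}$, with $\psi=1$. In that case
\[
I_{\rm in}=2\|\win-a^0\|^2\exp(-\|\win-a^0\|^2).
\]
\item If $s<S$, then $I_{\rm out}=\la\nabla_w\Gamma_s(\wout_s,\win_{s+1}),\wout-a^m\ra$. If $s=S$, then $I_{\rm out}=0$.
\end{itemize}

Put $x=\Lambda\sqrt\Ec$. By \eqref{eq:wnorm}, $I_{\rm in}+I_{\rm out}\ge-(1+C_1)(3+2x)$. Multiplying \eqref{eq:test} by $\Lambda^2$ gives
\[
x^2\le c_1\big[x+11+(1+C_1)(3+2x)\big].
\]
For sufficiently small $c_1$, this forces $x\le\omega$. So Lemma \ref{lem:wire} applies, and $\|\win\|,\|\wout\|\le1.002$.

A node $u$ that is active in $\Gamma_s$ has $\|\wout-a_u\|\le1/2$, and hence $\la\wout,a_u\ra\ge1/2$. By Lemma \ref{lem:wire}(b), it is $\Ic$-consistent. It is also $\Jc$-consistent, so it is the true node. Since $\psi$ is non-increasing, it follows that $I_{\rm out}\ge0$.

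Now \eqref{eq:test} gives $I_{\rm in}\le12c_2$. If $s>1$, this implies $\|\win-a^0\|^2\le6e^5c_2<10^{-4}$. For every $s$ we thus have $\la\win,a^0\ra\ge0.99$. Lemma \ref{lem:wire}(a) yields $\la\wout,a^m\ra\ge0.989$, and so
\[
\|\wout-a^m\|^2\le1.002^2+1-1.978<1/16 .
\]
This completes the induction. \done

\subsection{Proof of Theorem \ref{thm:low}(a) and (b)}
{\bf Scaling.} For \eqref{eq:hard}, take $L=2$ and $\sqrt\epsilon=c_2\theta/2$. If $X$ is an $\epsilon$-KKT solution, then $\|X-PX\|\le c_2\theta/4$, and $PX$ satisfies the hypothesis of Lemma \ref{lem:decode}. Passing from $PX$ to $X$ changes $\wout_S$ by at most $\sigma c_2\theta/2<1/4$. Hence $a_{v_H}$ is the vector $a_u$ nearest to $\wout_S(X)$, and the readers' outputs determine $v_H$.

By \eqref{eq:hardgap}, this instance has $L\Delta/\epsilon=C_2S\Lambda^2$, where $C_2=16/(c_1c_2^2)$. Rescaling the variable and the objective leaves this ratio unchanged. So the instance can be scaled to any prescribed $L,\Delta,\epsilon$ with
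\begin{equation}\label{eq:budget}
C_2S\Lambda^2\le T .
\end{equation}

{\bf Simulation.} Let $r$ be the graph distance between $\Ic$ and $\Jc$, so $1\le r\le N$. Suppose $H\ge3$ and the protocol uses at most $(H-2)r$ rounds. Fix its random string so that it succeeds with probability at least $2/3$ over uniform pointers.

The two players can simulate $r$ rounds with one exchange. Indeed, suppose both know all messages sent so far. By induction on $j$, player $\Ic$ can compute the messages sent in the $j$-th subsequent round by every agent at distance at least $j$ from $\Jc$. In particular, it can compute all messages of its own group for the next $r$ rounds. Player $\Jc$ can do the same. They exchange these messages, which take at most $N^3b$ bits each way. Both can then reconstruct the messages of the agents with public costs.

After $H-2$ exchanges, player $\Jc$ knows the readers' outputs. In one more exchange it announces the last step of the decoded path. Take $\tau=\lceil CHNb\rceil^4$ and $b'=N^3b+\lceil\log_2\tau\rceil$. For large $C$, Lemma \ref{lem:pointer} bounds the success probability by $1/2$, a contradiction. The protocol therefore uses more than
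\begin{equation}\label{eq:count}
(H-2)r\ge rS(m+1)/4
\end{equation}
rounds. By \eqref{eq:budget}, the number of columns used is $(H+1)d=O(S^2\Lambda^4\log\tau)=O(T^2\log(TNb))$.

{\bf Choice of layout.} If $\nu T\ge2C_2$, use Lemma \ref{lem:layout}(a) with $S=\lfloor\nu T/C_2\rfloor\ge2$. Then $H\ge3$ and $S(m+1)=\Omega(\sqrt\nu\,T)$. In this case $\sqrt T=O(\sqrt\nu\,T)$.

If $\nu T<2C_2$, then $\nu\le\omega^2$ because $T\ge C$. Use Lemma \ref{lem:layout}(b) with $S=1$ and the largest odd $m\le\sqrt{T/C_2}$. Then $H=m\ge3$ and $m+1=\Omega(\sqrt T)$. In this case $\sqrt\nu\,T=O(\sqrt T)$.

In both cases \eqref{eq:count} is $\Omega\big(r(\sqrt\nu\,T+\sqrt T)\big)$. Part (a) follows from $r\ge1$, and part (b) from the last statement of Lemma \ref{lem:layout}. \done

\section{Conclusions}\label{sec:con}
For every constraint matrix with leverage $0<\nu\le1/2$, the dimension-free round complexity of {\sf (P)} on networks of bounded diameter is $\Theta(\sqrt\nu\,T+\sqrt T)$. Low leverage helps because independent rounding errors barely violate the constraint. The agents can then match the decrease of a globally optimal non-convex proximal step, up to a constant, by solving a convex problem. Zero-respecting methods cannot obtain this gain.

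Several questions remain. We have not determined the complexity of individual matrices with $\nu>1/2$. On a general graph our bounds can differ by a factor $D$. We also do not know whether the gain can be achieved with polynomial local computation when the non-convex blocks are high-dimensional. The results are theoretical, and the constants have not been optimized.

\appendix
\section{Proof of Lemma \ref{lem:layout}}\label{app:layout}
Choose an agent $o$ and a unit vector $e$, supported on its rows, with $Q_{oo}e_o=\nu e_o$. Put $y=Qe/\sqrt\nu$. Then $\|y\|=1$, $y_o=\sqrt\nu\,e_o$ and $Pe=e-\sqrt\nu\,y$. In part (a) we always take $\Rc=\{o\}$ and $\sigma=\nu^{-1/2}$. Then $\sigma\|y_o\|=1$, $\beta=\la e,t\ra$, and the second condition in \eqref{eq:L1} is automatic.

{\bf The case $\omega^2<\nu\le1/2$.} Take $m=1$, $\Jc=\{o\}$, $\Ic=[N]\setminus\{o\}$, $h=0$ and $t=-Pe$. Then $|\beta|=1-\nu\ge1/2$, and the left side of \eqref{eq:L2} is zero.

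{\bf The case $\nu\le\omega^2$.} For signs $s_i\in\{\pm1\}$, let $y^s$ have blocks $s_iy_i$. Independent uniform signs give
\[
\E\|Qy^s\|^2=\sum_i\la y_i,Q_{ii}y_i\ra\le\nu .
\]
Fix signs for which $\rho=Qy^s$ has $\|\rho\|\le\sqrt\nu\le\omega$. After a global sign change we may assume $s_o=-1$. Let $\Ic=\{i:s_i=1\}$, $\Jc=\{i:s_i=-1\}$ and $h=2Py^s=2(y^s-\rho)$.

For (a), let $m$ be the largest odd integer not exceeding $\nu^{-1/2}$, and take
\[
t=-Pe+\sqrt\nu\,Py^s=-e+\sqrt\nu\,(y+y^s-\rho).
\]
Then $\beta=-1-\sqrt\nu\la e,\rho\ra$, so $|\beta|\ge1-\nu$. We have $\sigma t_i-h_i=\rho_i$ on $\Ic$, and $\sigma t_i=-\rho_i$ on $\Jc\setminus\{o\}$. So the left side of \eqref{eq:L2} is at most $\|y\|\|\rho\|\le\omega$.

For (b), take $\Rc=\Jc$, $\sigma=\sqrt m$ and $t=h/\sqrt m$. The left side of \eqref{eq:L2} is zero. Since $\la y,y^s\ra=\la y,\rho\ra$, the number $2\sum_{i\in\Jc}\|y_i\|^2$ is within $\omega$ of $1$. On $\Jc$ we have $h_i=-2y_i-2\rho_i$. Hence $-\beta$ and $\sum_{i\in\Jc}|\la y_i,h_i\ra|$ are both within $3\omega$ of $1$, which gives \eqref{eq:L1}.

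{\bf Resource allocation.} Here $y=\mathbf 1/\sqrt N$, and any agent can serve as $o$. Given disjoint sets $\Ic,\Jc$ of size $k=\lceil N/4\rceil$, choose $o\in\Jc$ and $h=(\sqrt N/k)(\mathbf 1_\Ic-\mathbf 1_\Jc)$. Then $\|h\|^2\le8$. For (a), take $t=-e+\mathbf 1_\Ic/k$, where $e$ is the coordinate vector of $o$, and the largest odd $m\le\sqrt N$. For (b), define $\Rc,\sigma,t$ as in the preceding paragraph. In both cases $\beta=-1$, condition \eqref{eq:L1} holds, and the left side of \eqref{eq:L2} is zero. \done

\section{Proof of Lemma \ref{lem:pointer}}\label{app:pointer}
Let $\mathcal H_l$ consist of the first $l$ exchanges together with $v_0,\dots,v_l$. Fixing $\mathcal H_l$ imposes separate conditions on the two inputs, so the inputs remain independent. Let $\varepsilon_l$ be the expected total variation distance from uniform of the pointer at $v_l$, given $\mathcal H_l$. Then $\varepsilon_0=0$.

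Fix $1\le l\le H-1$. Call the holder of level $l$ the first player. Let $\mathcal H'$ consist of $\mathcal H_{l-1}$ and that player's $l$-th message. For a child $u$ of $v_{l-1}$, let $\delta(u)\in[0,1]$ be the distance from uniform of the pointer at $u$, given $\mathcal H'$.

The rest of $\mathcal H_l$ is determined by $\mathcal H_{l-1}$ and the second player's input. By conditional independence, $\varepsilon_l=\E\delta(v_l)$. For the same reason, $v_l$ has the same law given $\mathcal H'$ as given $\mathcal H_{l-1}$. Therefore
\[
\varepsilon_l\le\varepsilon_{l-1}+\E\Big[\frac1\tau\sum_u\delta(u)\Big].
\]
Given $v_0,\dots,v_{l-1}$, the $\tau$ pointers in this sum are independent and uniform. The messages in $\mathcal H'$ have at most $2Hb'$ bits. So their conditional mutual informations with the individual pointers sum to at most $2Hb'$ bits. By Pinsker's and Jensen's inequalities, the last expectation is at most $\sqrt{Hb'/\tau}$.

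It follows that $\varepsilon_{H-1}\le H\sqrt{Hb'/\tau}$. A guess based on $\mathcal H_{H-1}$ is correct with probability at most $1/\tau+\varepsilon_{H-1}$. \done

\section{Proof of Theorem \ref{thm:span}}\label{app:span}
We adapt the chain of \cite{CDHS,SH} so that it propagates through the multipliers. Fix smooth non-decreasing functions $\Psi,\Phi\ge0$ that are bounded together with their first two derivatives. Require $\Psi=0$ on $(-\infty,0]$, $\Psi=1$ on $[1,\infty)$, and $\Phi'\ge7$ on $[-3,3]$.

Split the agents into two equal groups, and use the first $H$ columns. Let $u_j$ denote the $j$-th entry of an agent's variable in the first group, and minus that entry in the second. Set $u_0=1$. For $j\le H$, link $j$ is the function
\[
\tfrac12u_{j-1}^2+\tfrac12u_j^2-\Psi(u_{j-1})\Phi(u_j).
\]
Link $H+1$ is $\frac12u_H^2$. Each agent of the first group has the sum of the odd links as its cost. Each agent of the second group has the sum of the even links.

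These costs are $O(1)$-smooth, and their total initial gap is $O(NH)$. One agent's links act on disjoint columns, and every link except the first has zero gradient at zero. So after $R$ rounds only the first $R+1$ columns can be active.

Let $X\in\Xc$ satisfy $\|P\nabla f(X)\|^2\le\delta^2N/2$, where $\delta=1/20$. For column $j$, call the holders of link $j$ \emph{senders}, and the holders of link $j+1$ \emph{receivers}. There is a number $p_j$ such that $\partial f_i/\partial u_j$ equals $-p_j+e_{ij}$ for senders and $p_j+e_{ij}$ for receivers, where the mean of $|e_{ij}|$ over either group is at most $\delta$. From the form of the links,
\begin{align}
\text{receivers:}&\quad p_j+e_{ij}\le u_j\le\max\{1,\ p_j+e_{ij}\},\label{eq:rec}\\
\text{senders:}&\quad u_j-\Psi(u_{j-1})\Phi'(u_j)=-p_j+e_{ij}.\label{eq:send}
\end{align}

We claim that $p_j\ge2$ for all $j$. Otherwise, take the first $j$ with $p_j<2$. At least a fraction $1-2\delta$ of the senders have $|e_{ij}|\le1$ and, if $j>1$, also $|e_{i,j-1}|\le1$. These senders have $u_{j-1}\ge1$, by \eqref{eq:rec} for column $j-1$ or because $u_0=1$. So \eqref{eq:send} gives $u_j-\Phi'(u_j)>-3$, which forces $u_j>3$. Every sender has $u_j\ge-2-|e_{ij}|$.

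The mean of $u_j$ over the senders is thus at least $3-11\delta$. By \eqref{eq:rec}, its mean over the receivers is at most $2+\delta$. Feasibility makes the two means equal, which is impossible for $\delta=1/20$. This proves the claim. In particular, \eqref{eq:rec} shows that column $H$ of $X$ is non-zero.

Now put $\epsilon=\delta^2N/8$. If $X$ is an $\epsilon$-KKT solution, the preceding argument applies to $PX$. So column $H$ of $PX$, and hence of $X$, is non-zero. This requires $R\ge H-1$. The instance has $L\Delta/\epsilon=O(H)$. Taking $H=\lfloor cT\rfloor$ and rescaling proves the theorem. \done

\section{Proof of Theorem \ref{thm:up}(c)}\label{app:bits}
Before each application of $P$, the agents round their parts of its argument to a grid, with total error at most $\delta=2^{-C\sqrt T}\sqrt{\Delta/L}$. They flood the rounded entries through the network in $D$ rounds. Each agent then applies $P$ exactly, so all iterates remain feasible. A projected gradient step loses at most $L\delta^2/2$ of its decrease, which is negligible. It remains to treat Algorithm \ref{alg}.

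If $\phi$ is $L'$-smooth and at least $\phi_*$ on $\Xc$, then for $X,X'\in\Xc$ and $0<a\le1$,
\begin{equation}\label{eq:pert}
\phi(X')-\phi_*\le(1+a)(\phi(X)-\phi_*)+L'\|X'-X\|^2/a .
\end{equation}
This follows from smoothness and $\|P\nabla\phi(X)\|^2\le2L'(\phi(X)-\phi_*)$.

The inner loop has $j\le3\sqrt T$ iterations, and its gradient step is non-expansive. Rounding therefore moves its result by at most $4^j\delta$. Let $f_*=\sum_i\inf f_i$ and $a=T^{-C_0}$, where $C_0$ is a large constant. Apply \eqref{eq:pert} to $G$ with parameter $1/2$, recalling that the exact inner loop reduces the error by a factor below $1/3$. Next use \eqref{eq:round}, which holds at every feasible $X$. Then apply \eqref{eq:pert} to $g$ with parameter $a$. For $C$ large in terms of $C_0$, we obtain
\[
\E g(Z^+)-f_*\le(1+a)\big(g(Z)-f_*-\tfrac12\gap_\lambda(g,Z)\big)+a\Delta .
\]
There are $O(T)$ steps in total, so $\E g(Z)-f_*\le2\Delta$ throughout. Thus \eqref{eq:desc} holds in expectation with an extra term $3a\Delta$. Each estimate of function values in Section \ref{sec:up} changes by $O(Ta\Delta)$. The final root-mean-square bound changes by $O(T\sqrt{a\epsilon}\log T)$. For large $C_0$ we get $\E\|P\nabla f\|^2\le0.3\epsilon$.

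Finally, we bound the transmitted numbers. At the start of a step, $\|\nabla G(Z)\|^2\le8L(g(Z)-f_*)$. The arguments of $P$ in the inner loop therefore have norm at most $2^{O(\sqrt T)}\big(\sqrt{(g(Z)-f_*)/L}+\delta\big)$. For the rounding step, $\frac\lambda2\E\|\Xi-Z\|^2\le\check F(X)-f_*$. For projected gradient descent, $\|\nabla f\|^2\le2L(f-f_*)$.

By Markov's inequality and a union bound, with probability at least $0.99$ all arguments of $P$ have norm at most $2^{O(\sqrt T)}\sqrt{\Delta/L}$. On this event, $O(\sqrt T+\log(nK))$ bits per entry suffice. Counting an overflow as a failure, the success probability is at least $0.7-0.01>2/3$. \done

\end{document}
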